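# Adam-SAM Can Sharpen Minima: The Implicit Bias of Sharpness-Aware Minimization with Adaptive Learning Rate and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) with gradient descent as its base optimizer is known to reduce the top Hessian eigenvalue along a manifold of minimizers. On transformers, SAM is usually run with Adam, and it has been open which sharpness this combination reduces. We answer the question for full-batch training in the small-radius limit. We derive a limiting flow in which the covariance of the perturbations is determined by a max-cut semidefinite program (SDP). With the standard ascent step, this flow has no implicit regularizer in general. On an explicit loss in three dimensions it makes the whole Hessian grow exponentially. If the ascent step uses Adam's delayed second moment, the flow descends a $\pi/2$-approximation of the $\ell_\infty$ worst-case sharpness. No efficiently computable measure has a better ratio unless P = NP. The proof uses the delayed second moment to separate the perturbation from the adaptive learning rate, and it needs no eigengap.

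## I. Introduction

Sharpness-aware minimization (SAM) [1] evaluates the gradient at a point a short distance uphill from the iterate, in order to steer training towards flat minima. For a gradient descent base optimizer, this effect is well understood. The iterates bounce across the valley along the top eigenvector of the Hessian and drift so as to reduce the top eigenvalue [3], [4].

However, vision transformers and language models are commonly trained by passing the SAM gradient to Adam [2], [11], [20]. The existing theory does not cover this case, because three mechanisms interact:

- The perturbation determines the second moment, which in turn determines the direction of the bounce.
- This feedback can tie the leading eigenvalues together, so an eigengap cannot be assumed.
- Momentum invalidates the descent argument used to analyze the bounce.

To our knowledge, it has not been determined which sharpness, if any, the combined method reduces.

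In this paper, we settle the question in the small-radius setting of Wen, Ma and Li [3]. We start from the technique that Sun et al. [2] used to bound the gradient norm of AdaSAM. They replace the second moment by its delayed value, use the limited range of the adaptive learning rate, and absorb momentum into an auxiliary sequence. Their analysis treats the perturbation as an error term. We show that the same decoupling is accurate enough to identify the drift that the perturbation causes. It splits the algorithm into three time scales. The bounce finds a top eigenvector, the second moment uses these eigenvectors to solve an SDP, and the solution of the SDP moves the iterate along the minimizers.

Our contributions are the following.

- We prove a limiting flow for SAM with adaptive learning rate and momentum (Theorem 1). It allows multiple eigenvalues and every $\beta_1\in[0,1)$, with a warm start when $\beta_1>0$.
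- We show that the standard method can multiply the Hessian by an arbitrarily large factor, and that its flow can be periodic (Theorem 2).
- We show that an ascent step based on the delayed second moment restores an implicit regularizer, which we identify (Corollary 1).

## II. Preliminary and Related Work

### A. Problem Setup

We minimize a smooth, possibly nonconvex loss $f:\mathbb R^d\to\mathbb R$ near a manifold $\Gamma$ of local minimizers. Write $H(x)=\nabla^2f(x)$. For $x\in\Gamma$, the worst-case increase of the loss over a box, a notion of sharpness going back to [17], is
$$\max_{\|\delta\|_\infty\le\rho}f(x+\delta)-f(x)=\tfrac{\rho^2}{2}\,\sigma_\infty(H(x))+O(\rho^3),\qquad \sigma_\infty(H)=\max_{\|\delta\|_\infty\le1}\delta^\top H\delta .$$

For $A\succeq0$ with positive diagonal, the max-cut SDP and its dual are
$$\mathrm{SDP}(A)=\max\{\langle A,X\rangle: X\succeq0,\ X_{jj}=1\}=\min\{\operatorname{tr}D: D\text{ diagonal},\ D\succeq A\}.\tag{1}$$
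Both problems are strictly feasible, so the values agree and are attained. Complementary slackness gives $D_{jj}=(AX)_{jj}$ for every optimal pair. Hence the dual optimum is unique. It is positive definite and, by compactness, continuous in $A$. The primal optimal set is compact and convex, and has closed graph in $A$.

Nesterov [15] proved that
$$\sigma_\infty(A)\le \mathrm{SDP}(A)\le\tfrac\pi2\,\sigma_\infty(A)\qquad(A\succeq0).\tag{2}$$
Approximating $\sigma_\infty$ on positive semidefinite matrices within any smaller constant ratio is NP-hard [16].

*Notations.* We write $\|z\|_Q^2=z^\top Qz$, $M^+$ for the pseudoinverse, and $\mathbf 1$ for the all-ones vector. The vector $\nabla^3f(x)[\Sigma]$ is the gradient of $\langle H(x),\Sigma\rangle$ with $\Sigma$ held fixed. Squares, roots and quotients of vectors are coordinatewise. The positive constants $c,C$ may change from line to line.

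### B. Related Work

*a) Sharpness-aware minimization.* Bartlett, Long and Bousquet [4] analyze SAM on quadratics through a potential for the sign-alternated iterates. Our energy extends their potential to momentum. Wen, Ma and Li [3] prove that full-batch SAM follows the gradient flow of $\lambda_{\max}(H)$ on $\Gamma$ when that eigenvalue is simple. This is the closest earlier theorem, and it has neither adaptivity nor momentum. The convergence bounds in [2], [10], [12] do not say which minimizer is selected. Preconditioned ascent steps appear in [9], [10], and Singh et al. [8] propose perturbing in the geometry of the optimizer itself. The delayed ascent below is a version of their proposal. Our contribution is its analysis.

*b) Adaptive optimizer.* Li, Wen and Lyu [5] prove that Adam with label noise reduces $\operatorname{tr}(\mathrm{Diag}(H)^{1/2})$. Cohen et al. [6] derive heuristic central flows at the edge of stability and connect the stationary RMSProp preconditioner to the dual in (1). Regis and Chewi [7] give related models for Adam. These flows do not include a SAM step. In our regime the effective step size tends to zero, and the oscillation is caused by the normalized ascent. Solving (1) by top eigenvectors and multiplicative reweighting goes back to Klein and Lu [18].

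*c) Momentum acceleration.* The auxiliary sequence that absorbs momentum is standard [22], [2]. Momentum does not change the slow dynamics of SGD with a small learning rate [21]. We reach a similar conclusion, although here the momentum term is of leading order in every bounce.

## III. Methodology

We describe the algorithm, state its limiting flow and the consequences, and then outline the proof.

### A. Adam-SAM Algorithm

> **Algorithm 1: Adam-SAM**
>
> **Input:** $x_0,m_{-1},v_{-1}$, learning rate $\gamma$, radius $\rho$, momentum parameters $\beta_1,\beta_2$, noise exponent $k$.
>
> **Ascent rule:** $Q(D)=I$ (*standard*) or $Q(D)=(\operatorname{tr}D)D^{-1}$ (*delayed*).
>
> For $t=0,1,2,\dots$
> 1. $D_t=\mathrm{Diag}(\sqrt{v_{t-1}})/\rho$ and $Q_t=Q(D_t)$.
> 2. $p_t=Q_t\nabla f(x_t)/\|\nabla f(x_t)\|_{Q_t}$, with $p_t=0$ if the gradient vanishes.
> 3. $g_t=\nabla f(x_t+\rho p_t)$.
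> 4. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 5. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 6. $x_{t+1}=x_t-\gamma\, m_t/\sqrt{v_t}+\rho^k\xi_t$, with $\xi_t$ independent and uniform on the unit ball.

**Remark 1.**

- The standard rule gives SAM with Adam as base optimizer. We omit bias correction, the numerical offset, and the running maximum used in [2].
- The delayed rule maximizes the linearized loss over the ellipsoid $\delta^\top D_t\delta\le\rho^2\operatorname{tr}D_t$. The boundary of this ellipsoid passes through every vertex of $[-\rho,\rho]^d$. The rule needs no additional gradient.
- The noise may be any polynomially small quantity. As in [13], it only prevents the iterates from remaining on an unstable orbit.

### B. Implicit Bias Analysis

Write $\beta=\beta_1$, $\nu=1-\beta_2$ and $\eta=\gamma/\rho$. For $x\in\Gamma$ and a positive diagonal matrix $D$, define
$$M=HD^{-1}H,\qquad \Lambda=\lambda_{\max}(MQ),\qquad S=D^{-1}-D^{-1}HM^+HD^{-1}.$$
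The matrix $D^{1/2}SD^{1/2}$ is the orthogonal projection onto $D^{1/2}\ker H$. Therefore $S\succeq0$, $SH=0$, $SDS=S$ and $\operatorname{range}S=\ker H$.

A *principal bounce* at $(x,D)$ is a vector $z^*$ with
$$MQz^*=\Lambda z^*,\qquad \|z^*\|_Q=\frac{(1-\beta)\Lambda}{2(1+\beta)}.$$

**Assumption 1 (Manifold of minimizers).** The loss $f$ is $C^\infty$, and $\Gamma$ is a smooth embedded submanifold of local minimizers. For all $x\in\Gamma$, we have $\ker H(x)=T_x\Gamma$ and $H_{jj}(x)>0$ for every $j$.

**Assumption 2 (Small radius).** We let $\rho\to0$ with $\gamma=\rho^a$ and $\nu=\rho^b$. The numbers $1<a<2$, $1<b<1+a$, $k\ge3$ and $\beta\in[0,1)$ are fixed.

**Assumption 3 (Late-phase start).** We have $x_0\to\bar x\in\Gamma$, $D_0\to\bar D\succ0$, $\operatorname{dist}(x_0,\Gamma)=O(\gamma)$ and $m_{-1}=O(\rho)$. If $\beta>0$, we also require that, for some principal bounce $z^*$ at $(\bar x,\bar D)$,
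$$\Big\|\frac{\nabla f(x_0)}\gamma-z^*\Big\|+\Big\|\frac{m_{-1}}\rho+\frac{1-\beta}{1+\beta}\,\frac{HQz^*}{\|z^*\|_Q}\Big\|\le\varepsilon_0 .$$

**Remark 2.** The manifold condition is the usual one [3], [5], [13]. The positive diagonal says that every coordinate affects the loss to second order. Assumption 2 gives $\rho\ll\eta\ll1$, as in [3], and $\gamma\rho\ll\nu\ll\rho$. The warm start can be produced by the algorithm itself, as explained after Lemma 4.

The main idea is as follows. A step has size $\gamma$, while the drift we want to identify has size $\gamma\rho$. Replacing $D_{t+1}$ by the delayed $D_t$ changes the step by only $O(\gamma\nu)=o(\gamma\rho)$. After this replacement, the preconditioner does not depend on the current perturbation, and the leading part of the step can be projected out exactly. What remains depends on the time average of $p_tp_t^\top$, which we determine through (1).

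For $x\in\Gamma$, define $A(x)$ and the set of matrices $\mathcal C(x)$ by the following table. Here $X$ ranges over the primal optima of (1) for $A(x)$.

| Ascent rule | $A(x)$ | Elements of $\mathcal C(x)$ |
|---|---|---|
| Standard | $H^2/\sqrt{\mathrm{SDP}(H^2)}$ | $HXH/\mathrm{SDP}(H^2)$ |
| Delayed | $H$ | $X$ |

Let $R(x)=\mathrm{SDP}(A(x))$, and let $D^*(x)$ be the dual optimum. The limiting flow is
$$\dot\phi\in F(\phi),\qquad F(x)=\big\{-S(x,D^*(x))\,\nabla^3f(x)[\Sigma]\ :\ \Sigma\in\mathcal C(x)\big\}.\tag{3}$$
A solution is an absolutely continuous curve in $\Gamma$ that satisfies (3) almost everywhere.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix either ascent rule, $\bar x$, $\bar D$ and $T>0$. Suppose that all solutions of (3) from $\bar x$ remain, up to time $T$, in the relative interior of a compact set $\mathcal K\subset\Gamma$. There is a constant $\varepsilon_0>0$ such that, under Assumption 3, the following holds for some $\varepsilon_\rho\to0$.*

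*With probability at least $1-\varepsilon_\rho$, there is a solution $\phi$ of (3) with $\phi(0)=\bar x$ such that*
$$\|x_t-\phi(\gamma\rho t/2)\|\le\varepsilon_\rho\qquad\text{whenever }\gamma\rho t/2\le T,$$
$$\|D_t-D^*(\phi(\gamma\rho t/2))\|\le\varepsilon_\rho\qquad\text{whenever }\varepsilon_\rho\le\gamma\rho t/2\le T.$$

The flow does not depend on $\beta_1$, $a$, $b$ or $k$. Under the delayed rule, the perturbations maximize the same quantity $\langle H,X\rangle$ that the drift decreases. This gives a regularizer.

**Corollary 1 (Delayed ascent reduces $\ell_\infty$ sharpness).** *Under the delayed rule, every solution of (3) satisfies*
$$\frac{d}{ds}\mathrm{SDP}(H(\phi(s)))=-\|\dot\phi(s)\|^2_{D^*(\phi(s))}\qquad\text{for almost every }s.$$
*If $\phi$ stays in a compact subset of $\Gamma$ for all time, each of its limit points $x$ is stationary. That is, $\nabla^3f(x)[X]\perp T_x\Gamma$ for some optimal $X$. If $f$ is also convex, then*
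$$\sigma_\infty(H(x))\le\frac\pi2\inf_{x'\in\arg\min f}\sigma_\infty(H(x')).$$

Under the standard rule, the perturbations solve the SDP for $H^2$, but the drift differentiates $H$. This mismatch can reverse the intended effect of SAM.

**Theorem 2 (Standard ascent has no implicit regularizer).** *Under the standard rule, there are two losses on $\mathbb R^3$ that satisfy Assumption 1, have $\Gamma=\arg\min f$, and give unique solutions of (3), with the following properties.*

1. *For the first loss, $\Gamma$ is a line. There are $P>0$ and $K>1$ such that every solution satisfies $H(\phi(s+P))=K\,H(\phi(s))$ for all $s$. In the setting of Theorem 1, for every fixed integer $n\ge1$,*
$$\nabla^2f\big(x_{\lfloor 2nP/(\gamma\rho)\rfloor}\big)\longrightarrow K^n\,\nabla^2f(\bar x)\quad\text{in probability.}$$
2. *For the second loss, $\Gamma$ is a circle, and every solution travels around it forever. Any function on $\Gamma$ that is nonincreasing along the flow is constant.*

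**Remark 3.**

- In part 1, the top eigenvalue, the trace, $\sigma_\infty$ and the measure of [5] all grow without bound.
- The examples have Hessians of rank two, which is the smallest possible rank. Under the standard rule, each $\Sigma\in\mathcal C(x)$ has trace one and range inside $\operatorname{range}H$. For rank one, (3) is therefore a preconditioned gradient flow of $\lambda_{\max}(H)$.

### C. Proof Sketch

The complete proofs of Theorem 1 and Corollary 1 are in the Appendix. Theorem 2 is proved in Section IV.

On the fastest scale, the vectors $(-1)^t\nabla f(x_t)/\gamma$ follow a heavy-ball iteration on a nonconvex potential (Lemma 1). The minimizers of this potential are the principal bounces (Lemma 2). We construct an energy that decreases up to small errors (Lemma 3), and show that the other critical points repel the iteration (Lemma 4).

Over $1/\nu$ steps, the second moment acts as a multiplicative-weights method for (1). A relative entropy keeps $D_t$ in a limited range and drives it to $D^*$. The averages of $p_tp_t^\top$ then approach $\mathcal C$ (Lemma 5).

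Over $1/(\gamma\rho)$ steps, the auxiliary sequence of Lemma 1 integrates these averages and yields (3).

## IV. Counterexamples

### A. Setup

Let
$$r(\alpha)=\frac{2+\cos\alpha}{100},\qquad q(\alpha)=\frac{5-\sin\alpha}{100},\qquad Z=1+r(2+q),\qquad h=\frac{r'+rq'}{Z}.$$
The curve $(r,q)$ runs clockwise around a disc. Green's theorem gives
$$\bar h:=-\frac1{2\pi}\int_0^{2\pi}h\,d\alpha=\frac1{2\pi}\iint_{\text{disc}}\frac{1+r}{Z^2}\,dr\,dq>0 .$$
For $\varkappa\in\{\frac12,1\}$, put $\ell(\alpha)=-\int_0^\alpha(h+\varkappa\bar h)$. Then $\ell(\alpha+2\pi)=\ell(\alpha)+2\pi(1-\varkappa)\bar h$. With $e_1=\mathbf 1/\sqrt3$, define
$$f=\tfrac12e^{\ell(\alpha)}\big(n_1^2+2\sqrt{r(\alpha)}\,n_1n_2+q(\alpha)\,n_2^2\big)$$
in one of two coordinate systems.

- **Line** ($\varkappa=\frac12$). Complete $e_1$ to an orthonormal basis $e_1,e_2,e_3$. Let $(n_1,n_2,\alpha)$ be the coordinates in this basis.
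- **Circle** ($\varkappa=1$). Use cylindrical coordinates about $e_1$, with height $n_1$, radius $1+n_2$ and angle $\alpha$. Let $e_2,e_3$ be the radial and angular unit vectors. Since $\ell$ is periodic, $f$ is smooth near the unit circle. Away from the circle, blend it with the constant $1$ using a smooth cutoff.

Since $q>r$, in both cases $\Gamma=\{n_1=n_2=0\}$ is the set of global minimizers. It has arclength parameter $\alpha$ and unit tangent $e_3$.

### B. Proof of Theorem 2

On $\Gamma$,
$$H=e^\ell\big(e_1e_1^\top+\sqrt r\,(e_1e_2^\top+e_2e_1^\top)+q\,e_2e_2^\top\big).$$
Its kernel is spanned by $e_3$. Every entry is at least $e^\ell(\frac13-0.2-0.06)>0$. Thus Assumption 1 holds, and $H^2$ has positive entries.

Every feasible $X$ in (1) has $X_{ij}\le1$, so the unique optimum for $H^2$ is $\mathbf 1\mathbf 1^\top$. Hence $\mathcal C=\{pp^\top\}$, where
$$p=\frac{H\mathbf 1}{\|H\mathbf 1\|}=\frac{e_1+\sqrt r\,e_2}{\sqrt{1+r}}.$$
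The derivative of $e_2$ in $\alpha$ is $0$ or $e_3$, and is orthogonal to $p$ in either case. Therefore
$$e_3^\top\nabla^3f[pp^\top]=p^\top\frac{dH}{d\alpha}p=\frac{e^\ell(\ell'Z+r'+rq')}{1+r}=-\frac{\varkappa\bar h\,e^\ell Z}{1+r}.$$
Since $S=e_3e_3^\top/(e_3^\top D^*e_3)$, the flow (3) becomes
$$\dot\alpha=\frac{\varkappa\bar h\,e^\ell Z}{(1+r)\,e_3^\top D^*e_3},\qquad D^*=\frac{\mathrm{Diag}(H^2\mathbf 1)}{\|H\mathbf 1\|}.$$
The factor $e^\ell$ cancels, so the right side is smooth, positive and $2\pi$-periodic. Solutions are therefore unique and global, and $\alpha$ advances by $2\pi$ in a fixed time $P$.

On the line, this advance multiplies $H$ by $K=e^{\pi\bar h}>1$. Theorem 1, with $\mathcal K$ a long segment, transfers the statement to the iterates. On the circle, each solution visits every point in every period, which proves part 2. ∎

## V. Conclusion

We determined the limiting flow of SAM with Adam along a manifold of minimizers. The standard combination has no implicit regularizer in general and can make minima arbitrarily sharper. Using the delayed second moment in the ascent step turns the flow into a descent method for the SDP relaxation of $\ell_\infty$ sharpness.

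The results concern full-batch gradients near $\Gamma$, and we give no rate for the limit $\rho\to0$. Mini-batch noise, and momentum without a warm start, remain open.

## Appendix: Proof of the Main Results

**Slow variables.** Let $\Pi$ be the nearest-point projection onto $\Gamma$, and put $\omega_t=(\Pi(x_t),D_t)$. A subscript $t$ on $H$, $M$ or $S$ means evaluation at $\omega_t$. Since $H$ has constant rank, $H^+$, $M^+$ and $S$ are smooth in $\omega=(x,D)$. The eigenvalue $\Lambda$ is locally Lipschitz. Define
$$V(x,D)=\sum_j\Big(D_{jj}-D^*_{jj}(x)-D^*_{jj}(x)\log\frac{D_{jj}}{D^*_{jj}(x)}\Big),\qquad \mathcal D=\Big\{D:\min_{x\in\mathcal K}V(x,D)\le V(\bar x,\bar D)+1\Big\}.$$
The function $V$ is nonnegative and vanishes only at $D=D^*(x)$. The set $\mathcal D$ is a compact set of positive diagonal matrices. Fix a compact neighborhood $\mathcal U$ of $\mathcal K\times\mathcal D$ among pairs $(x,D)$ with $x\in\Gamma$ and $D\succ0$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $\mathcal U$ and over $t$.

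**Fast variables.** Set $x_{-1}=x_0+\gamma m_{-1}/\sqrt{v_{-1}}$, and
$$G_t=g_t/\rho,\qquad z_t=\nabla f(x_t)/\gamma,\qquad w_t=(-1)^tz_t,\qquad\Delta_t=w_t-w_{t-1}.$$
For given $\omega$, write $\langle u,w\rangle_*=u^\top M^+w$, with seminorm $\|\cdot\|_*$. Define
$$N(w)=\|w\|_Q+\tfrac\eta2w^\top H^+w,\qquad J(w)=(1+\beta)\|w\|_*^2-(1-\beta)N(w),\qquad J^*=-\frac{(1-\beta)^2\Lambda}{4(1+\beta)}.$$
We take $\nabla N(0)=0$, and write $J^\circ$ for $J$ with $\eta=0$. Let
$$B(u,w)=(1-\beta)\big(N(u)-N(w)-\langle\nabla N(w),u-w\rangle\big).$$
With $\theta=\sqrt\beta$, the energy at time $t$ is
$$E_t=J(w_t)+\theta J(w_{t-1})+\theta B(w_{t-1},w_t)-\tfrac{\beta+\theta}2\|\Delta_t\|_*^2-(1+\theta)J^*,$$
with all matrices evaluated at $\omega_t$.

**Stopping.** Call $t$ *regular* if $\omega_t\in\mathcal U$, $\operatorname{dist}(x_t,\Gamma)\le C_0\gamma$ and $\|m_{t-1}\|\le C_0\rho$. Lemma 3 fixes $C_0$ and a threshold $\bar E$. Let $t_*$ be the first time at which $\omega_t\notin\mathcal K\times\mathcal D$, or $E_t>\bar E/2$, or $t>2T/(\gamma\rho)$.

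**Proof of Theorem 1.** Work on the event of Lemma 4, which has probability $1-o(1)$. By Lemmas 4 and 5, stopping can only be caused by the horizon or by $\Pi(x_t)$ leaving $\mathcal K$.

Divide time into blocks of $\lceil1/\nu\rceil$ steps. Interpolate the sequence $y_t$ of Lemma 1 linearly between block ends, using the slow time $s=\gamma\rho t/2$, and keep it constant after $t_*$. Call the curve $\phi_\rho$. By (5), these curves are uniformly Lipschitz. Each block has slow length $O(\gamma\rho/\nu)=o(1)$, so $x_t=\phi_\rho(\gamma\rho t/2)+o(1)$ for $t\le t_*$.

By (5) and Lemma 5, the pair $(\phi_\rho,\dot\phi_\rho)$ is within $o(1)$ of the graph of $F$ before stopping, except on intervals of total length $o(1)$. The map $F$ is locally bounded, with closed graph and nonempty compact convex values.

We use the convergence theorem for such maps [19, Section 1.4]. It states that if uniformly Lipschitz curves converge uniformly, and their position-velocity pairs approach the graph almost everywhere, then the limit solves the inclusion.

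Take any sequence $\rho\to0$ and any realizations in the good events. By Arzelà–Ascoli, along a subsequence $\gamma\rho t_*/2\to T'\le T$ and $\phi_\rho\to\phi$ uniformly. The limit solves (3) on $[0,T']$ and starts at $\bar x$. By hypothesis, $\phi(T')$ is interior to $\mathcal K$. So for small $\rho$ in this subsequence the stop is caused by the horizon, and $T'=T$.

Every sequence has such a subsequence, which proves the first estimate. The second follows from Lemma 5 and the continuity of $D^*$. ∎

**Proof of Corollary 1.** The function $s\mapsto\mathrm{SDP}(H(\phi(s)))$ is locally Lipschitz. Consider a time at which it and $\phi$ are differentiable and $\dot\phi=-S\psi$, where $\psi=\nabla^3f[X]$ and $X$ is optimal. With $X$ held fixed, $\mathrm{SDP}(H(\phi))-\langle H(\phi),X\rangle$ is nonnegative and vanishes at this time. Its derivative is therefore zero, and
$$\tfrac d{ds}\mathrm{SDP}(H(\phi))=\psi^\top\dot\phi=-\psi^\top SD^*S\psi=-\|\dot\phi\|_{D^*}^2 .$$

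If $\phi$ stays in a compact set, it follows that $\int_0^\infty\|\dot\phi\|^2<\infty$. Suppose $\phi(s_n)\to x$ with $s_n\to\infty$. Then $\phi(s_n+\cdot)$ converges uniformly on $[0,1]$ to the constant $x$. The convergence theorem gives $0\in F(x)$. Since $\ker S=(T_x\Gamma)^\perp$, this is the stated stationarity, for some optimal $X$.

Now let $f$ be convex. Choose a bounded centered random vector $Y$ with covariance $X$. On the convex set $\arg\min f$, the function $\langle H(\cdot),X\rangle$ is the limit, as $\epsilon\to0$, of the convex functions $2(\mathbb Ef(\cdot+\epsilon Y)-\min f)/\epsilon^2$. It is therefore convex there.

For $x'\in\arg\min f$, the gradient vanishes on the segment from $x$ to $x'$, so $x'-x\in\ker H(x)=T_x\Gamma$. Stationarity and convexity give
$$\mathrm{SDP}(H(x'))\ge\langle H(x'),X\rangle\ge\langle H(x),X\rangle=\mathrm{SDP}(H(x)).$$
Inequality (2) completes the proof. ∎

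### Technical Lemma

**Lemma 1 (Delay and auxiliary sequence).** *At a regular time $t$, we have $\omega_{t+1}-\omega_t=O(\gamma+\nu)$. The vectors $w_{t-1},w_t,w_{t+1}$ are bounded and within $O(\gamma)$ of $\operatorname{range}H_t$. With $J$ evaluated at $\omega_t$,*
$$\Delta_{t+1}=\beta\Delta_t-M_t\nabla J(w_t)+O(\rho).\tag{4}$$
*Moreover, there is a sequence $y_t=x_t+O(\gamma)$ such that*
$$y_{t+1}-y_t=-\tfrac{\gamma\rho}2\,S_t\nabla^3f(\Pi(x_t))[p_tp_t^\top]+o(\gamma\rho).\tag{5}$$

*Proof.* Write $x_t=\Pi(x_t)+\gamma n_t$. Then $n_t\in\operatorname{range}H_t$ and
$$z_t=H_tn_t+O(\gamma\|n_t\|^2).\tag{6}$$
Taylor expansion at $\Pi(x_t)$ gives
$$G_t=H_t(p_t+\eta n_t)+\tfrac\rho2\nabla^3f[p_tp_t^\top]+O(\gamma+\rho^2).\tag{7}$$
In particular, $G_t=H_t\nabla N(z_t)+O(\rho)$ is bounded. Hence $D_{t+1}-D_t=O(\nu)$ and $x_{t\pm1}-x_t=O(\gamma)$. Expanding $\nabla f(x_{t\pm1})$ at $\Pi(x_t)$ proves the remaining initial assertions.

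Replacing $D_{t+1}$ by $D_t$ in the update gives
$$x_{t+1}-x_t=\beta(x_t-x_{t-1})-(1-\beta)\gamma D_t^{-1}G_t+O(\gamma\nu+\rho^k).\tag{8}$$
The error is $o(\gamma\rho)$. Multiplying by $H_t/\gamma$ yields
$$z_{t+1}-z_t=\beta(z_t-z_{t-1})-(1-\beta)M_t\nabla N(z_t)+O(\rho).$$
Since $\nabla N$ is odd, multiplying by $(-1)^{t+1}$ and rearranging gives (4).

Let $\hat x_t=x_t+\frac\beta{1-\beta}(x_t-x_{t-1})$. By (8), $\hat x_{t+1}-\hat x_t=-\gamma D_t^{-1}G_t+o(\gamma\rho)$. Put $K_t=D_t^{-1}H_tM_t^+$ and $y_t=\hat x_t-K_t\nabla f(\hat x_t)$. We have $\nabla f(\hat x_t)=O(\gamma)$ and $K_{t+1}-K_t=O(\gamma+\nu)$. Therefore
$$y_{t+1}-y_t=(I-K_tH_t)(\hat x_{t+1}-\hat x_t)+O(\gamma^2+\gamma\nu)=-\gamma S_tG_t+o(\gamma\rho).$$
Now (7) and $S_tH_t=0$ give (5). ∎

**Lemma 2 (Critical points).** *The nonzero critical points of $J^\circ$ on $\operatorname{range}H$ are the vectors satisfying*
$$MQw=\mu w,\qquad \|w\|_Q=\frac{(1-\beta)\mu}{2(1+\beta)},\qquad \mu>0.$$
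*At such a point, $J^\circ(w)=J^*\mu/\Lambda$. The minimum on $\operatorname{range}H$ is $J^*$, attained exactly at the principal bounces.*

*Proof.* The equation $M\nabla J^\circ(w)=0$ reads $2(1+\beta)w=(1-\beta)MQw/\|w\|_Q$, which is the stated condition. It implies $\|w\|_*^2=\|w\|_Q^2/\mu$, and this gives the value. On $\operatorname{range}H$, the function $J^\circ$ is coercive and is negative at small nonzero vectors. Its minimum is thus attained at a nonzero critical point. ∎

**Lemma 3 (Energy).** *The constants $\bar E$, $C_0$ and $\varepsilon_0$ can be chosen so that the following holds for small $\rho$. Time $0$ is regular and $E_0\le\bar E/4$. If $t$ is regular and $E_t\le\bar E$, then*
$$E_t\ge c\big(J^\circ(w_t)-J^*+\beta\|\Delta_t\|^2\big)-o(1),\tag{9}$$
$$E_{t+1}\le E_t-c\eta\|\Delta_{t+1}\|^2+C\rho.\tag{10}$$
*If in addition $\omega_{t+1}\in\mathcal U$, then $t+1$ is regular.*

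*Proof.* We use the exact expansion
$$J(u)=J(w)+\langle\nabla J(w),u-w\rangle+(1+\beta)\|u-w\|_*^2-B(u,w).\tag{11}$$
For $u$ within $O(\gamma)$ of $\operatorname{range}H_t$, we also have $\langle\nabla J,u\rangle=\langle M\nabla J,u\rangle_*+O(\gamma)$.

*Lower bound.* Lemma 2 gives $J\ge J^*-o(1)$ on bounded vectors within $O(\gamma)$ of $\operatorname{range}H_t$. For $\beta=0$, (9) follows at once.

Let $\beta>0$, and put $L=\max\{J^\circ(w_t)-J^*,0\}^{1/2}$. Apply (11) with $w=w_t$ and $u=w_t-M\nabla J(w_t)/(2+2\beta)$. Since $B\ge0$, we obtain $\|M\nabla J(w_t)\|_*\le2\sqrt{1+\beta}\,L+o(1)$. Applying (11) with $u=w_{t-1}$ then gives
$$E_t\ge(1+\theta)L^2-2\theta\sqrt{1+\beta}\,L\|\Delta_t\|_*+\Big(\theta(1+\beta)-\frac{\beta+\theta}2\Big)\|\Delta_t\|_*^2-o(1).$$
This quadratic form has determinant $(\theta-\beta)(1-\theta)/2>0$. This proves (9), with $c$ independent of $C_0$.

*Choice of $\bar E$.* For $\beta=0$, take $\bar E$ large enough that $E_0\le\bar E/4$.

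For $\beta>0$, take $\bar E$ small. By (9) and compactness, $E_t\le\bar E$ then forces $\Delta_t$ to be small. It also forces $(\omega_t,w_t)$ to be near a pair $(\omega,z^*)$ with $z^*$ a principal bounce at $\omega$. By (4), $\Delta_{t+1}$ is small too. We can thus ensure
$$\|w_t\|_Q\ge c,\qquad\|w_{t+1}\|_Q\ge\theta\|w_t\|_Q.\tag{12}$$
Assumption 3 gives $z_{-1}=z_0+H_0D_0^{-1}m_{-1}/\rho+o(1)=-z^*+O(\varepsilon_0)+o(1)$. So $w_{-1}$ and $w_0$ are both near $z^*$, and $E_0\le\bar E/4$ for small $\varepsilon_0$.

*Descent.* Hold $\omega=\omega_t$ fixed. By (4) and (11), the following hold up to $O(\rho)$:
$$J(w_{t+1})-J(w_t)=\tfrac\beta2\|\Delta_t+\Delta_{t+1}\|_*^2+\tfrac\beta2\big(\|\Delta_{t+1}\|_*^2-\|\Delta_t\|_*^2\big)-B(w_{t+1},w_t),$$
$$J(w_t)-J(w_{t-1})=-\tfrac12\|\Delta_t+\Delta_{t+1}\|_*^2+\tfrac12\big(\|\Delta_{t+1}\|_*^2-\|\Delta_t\|_*^2\big)+B(w_{t-1},w_t).$$
Add $\theta$ times the second identity to the first. Changing $\omega_t$ to $\omega_{t+1}$ in the energy costs $O(\rho)$, so
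$$E_{t+1}-E_t=-\tfrac{\theta-\beta}2\|\Delta_t+\Delta_{t+1}\|_*^2-\big[B(w_{t+1},w_t)-\theta B(w_t,w_{t+1})\big]+O(\rho).$$
For $\beta=0$, the bracket is at least $\frac\eta2\Delta_{t+1}^\top H^+\Delta_{t+1}$. For $\beta>0$, let $\vartheta$ be the angle between $w_t$ and $w_{t+1}$ in the $Q$ inner product. The bracket equals
$$(1-\beta)\Big[(\|w_{t+1}\|_Q-\theta\|w_t\|_Q)(1-\cos\vartheta)+\tfrac{(1-\theta)\eta}2\Delta_{t+1}^\top H^+\Delta_{t+1}\Big].$$
Its first term is nonnegative by (12). In both cases (10) follows, because $\Delta_{t+1}$ is within $O(\gamma)$ of $\operatorname{range}H$.

*Regularity.* The proof of (9) also applies at time $t+1$, and $E_{t+1}\le\bar E+o(1)$. This bounds $\|z_{t+1}\|$, and hence $\operatorname{dist}(x_{t+1},\Gamma)/\gamma$, by a constant independent of $C_0$. By (7), the same is true of $\|G_t\|$ for small $\rho$. Choose $C_0$ larger than these constants and the initial bounds. Since $m_t$ is a convex combination of $m_{t-1}$ and $g_t$, regularity is preserved. ∎

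**Lemma 4 (Alignment).** *With probability $1-o(1)$, we have $E_t\le\bar E/2$ for all $t\le t_*$, and $E_t\le o(1)$ uniformly for $1/\rho\le t\le t_*$.*

*Proof.* Fix $\varepsilon\in(0,\bar E/4)$. We will choose a small $\zeta>0$ and a window length $W=\lceil C_1\log(1/\rho)\rceil$. If $t<t_*$, Lemmas 1 and 3 show that times $t,\dots,t+W$ are regular and have energy at most $\bar E$, for every realization of the noise.

Say that the run *stalls at $t$* if $t<t_*$, $E_t\ge\varepsilon$, and $\|w_i-w_t\|\le\zeta$ for $t\le i\le t+W$. We show that, given the past, stalling has probability $O(\rho^4)$. Assume this probability is positive.

*Step 1: a stall is near a non-minimal critical point.* Since $x_{t+1}$ has a density and $\Gamma$ has measure zero, some stalling realization has $z_{t+1}\ne0$. By (6), its angle to $\operatorname{range}H_{t+1}$ is $O(\gamma)$. Since $\langle p_{t+1},z_{t+1}\rangle=\|z_{t+1}\|_Q$, it follows that $\|M_{t+1}p_{t+1}\|\ge c$.

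Equation (4) at time $t+1$ gives $M\nabla J^\circ(w_{t+1})=O(\zeta)+o(1)$. For small $\zeta$, this forces $\|w_{t+1}\|\ge c$. Both facts then hold for $w_t$ as well, and (4) at time $t$ gives $\beta\Delta_t=O(\zeta)+o(1)$. Hence
$$E_t=(1+\theta)(J^\circ(w_t)-J^*)+O(\zeta)+o(1).$$
Let $\mathcal Z$ be the set of pairs $(\omega,w)$ such that $\omega\in\mathcal U$, $w$ is a nonzero critical point, and $J^\circ(w)-J^*\ge\varepsilon/2$. This set is compact by Lemma 2. For small $\zeta$ and $\rho$, the pair $(\omega_t,w_t)$ is as close to $\mathcal Z$ as we wish. If $\mathcal Z$ is empty, stalling has probability zero.

*Step 2: these points are unstable.* Fix $(\omega,w)\in\mathcal Z$. Its eigenvalue satisfies $\mu<\Lambda$. The derivative of $z\mapsto Qz/\|z\|_Q$ at both $w$ and $-w$ is
$$\Psi=\frac1{\|w\|_Q}\Big(Q-\frac{Qww^\top Q}{\|w\|_Q^2}\Big).$$
Use the state coordinates $(\mathsf x,\mathsf m,\mathsf v)=(x/\gamma,\ m/\rho,\ v/(\rho^2\sqrt\nu))$. The second-moment update is $\mathsf v'=(1-\nu)\mathsf v+\sqrt\nu\,G^2$, and $\partial D/\partial\mathsf v=O(\sqrt\nu)$.

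Let $\rho\to0$ and $((x,D),z)\to(\omega,\pm w)$ with $\mathsf m$ bounded. Then $\partial G/\partial\mathsf x\to H\Psi H$, and the Jacobian of one step tends to the linear map
$$\mathcal A:\qquad\mathsf m'=\beta\mathsf m+(1-\beta)H\Psi H\mathsf x,\qquad\mathsf x'=\mathsf x-D^{-1}\mathsf m',\qquad\mathsf v'=\mathsf v.$$

Choose $y\ne0$ with $MQy=\Lambda y$. Then $y^\top Qw=0$. The vector $e=D^{-1}HQy$ satisfies $He=\Lambda y$ and
$$D^{-1}H\Psi He=\kappa e,\qquad\kappa=\frac\Lambda{\|w\|_Q}>\frac{2(1+\beta)}{1-\beta}.$$
The first component of $\mathcal A^n(e,0,0)$ is $\alpha_ne$, where $\alpha_{-1}=\alpha_0=1$ and
$$\alpha_{n+1}=\big(1+\beta-(1-\beta)\kappa\big)\alpha_n-\beta\alpha_{n-1}.$$
The first coefficient is less than $-(1+\beta)$. By induction, $|\alpha_{n+1}|\ge(1+c)|\alpha_n|$.

This growth survives small perturbations. Split the state space into the generalized eigenspaces of $\mathcal A$ of modulus greater than one and of modulus at most one. Choose norms so that $\mathcal A$ expands the first part by at least $r_1$ and the second by at most $r_2$, with $r_1>r_2>1$. The vector $(e,0,0)$ has a nonzero first part, so it lies in a cone $\|u_2\|\le C\|u_1\|$. Every matrix close enough to $\mathcal A$ preserves this cone and, on it, expands $u_1$ by at least $r_2$. For such matrices,
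$$\|\mathcal A_n\cdots\mathcal A_1(e,0,0)\|\ge c\,r_2^n.\tag{13}$$
Cover $\mathcal Z$ by finitely many neighborhoods on which this applies. The constants are then uniform, and we fix $\zeta$ small relative to this cover.

*Step 3: the stalling set is thin.* We use the coupling argument of Jin et al. [14]. Condition also on $\xi_{t+1},\xi_{t+2},\dots$. Suppose that two values of $\xi_t$ differing by $le$ both lead to a stall. At time $t+1$, the two states differ by $(\rho^kl/\gamma)(e,0,0)$.

At each later time $i$ in the window, their difference is multiplied by the Jacobian averaged over the segment joining them. On this segment:

- $x=x_t+O(\gamma W)$, $D=D_t+O(\nu W)$, and $\mathsf m$ is bounded;
- $z$ is affine up to $O(\gamma W^2)$, so it lies within $\zeta+o(1)$ of $(-1)^iw_t$.

Thus (13) applies. On the other hand, each state moves by $O(1)$ per step in these coordinates, so the final difference is $O(W)$. Hence $|l|\le CW\gamma\rho^{-k}r_2^{-W}\le\rho^4$ when $C_1$ is large. By Fubini's theorem, stalling has probability $O(\rho^4)$.

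*Step 4: conclusion.* There are $O(\rho^{-3})$ times before $t_*$, so with probability $1-O(\rho)$ no stall occurs. Then $t<t_*$ and $E_t\ge\varepsilon$ imply $\sum_{i=t+1}^{t+W}\|\Delta_i\|^2\ge\zeta^2/W$. By (10), and because $\rho W^2=o(\eta)$,
$$E_{t+W}\le E_t-c\eta\zeta^2/W+C\rho W\le E_t-c'\eta/W.$$
In any window the energy rises by at most $C\rho W$. It therefore stays below $\bar E/2$. After $O(W^2/\eta)=o(1/\rho)$ steps it stays below $2\varepsilon$. Letting $\varepsilon\to0$ slowly enough with $\rho$ proves the lemma. ∎

Lemma 4 also supplies the warm start. Run $t=\lceil1/\rho\rceil+1$ steps without momentum. By (4) and (9), with probability $1-o(1)$, the vector $z_t$ is then within $o(1)$ of a principal bounce for $\beta=0$, and $z_{t-1}=-z_t+o(1)$. Meanwhile $\omega_t$ has changed by $o(1)$. Restarting from $(x_t+\beta x_{t-1})/(1+\beta)$ with momentum $\frac{1-\beta}{1+\beta}g_{t-1}$ satisfies Assumption 3.

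**Lemma 5 (The second moment solves the SDP).** *On the event of Lemma 4, $V(\omega_t)\le V(\bar x,\bar D)+1$ for all $t\le t_*$. Put $t_1=(\nu\gamma\rho)^{-1/2}$, so that $1/\nu\ll t_1\ll1/(\gamma\rho)$. For $t_1\le t\le t_*$,*
$$D_t=D^*(\Pi(x_t))+o(1).$$
*Consider any block of $\lceil1/\nu\rceil$ steps in this range, starting at time $t$. Let $\bar\Sigma$ be the average of $p_ip_i^\top$ over the block. Then $(\Pi(x_t),\bar\Sigma)$ is within $o(1)$ of the graph of $\mathcal C$.*

*Proof.* Write $\tau=\operatorname{tr}D$ and $\lambda=\lambda_{\max}(D^{-1}A)$. Since $\lambda D\succeq A$, we have $\lambda\tau\ge R$.

*Exact bounces.* Let $z$ be a principal bounce. Put $p=Qz/\|z\|_Q$ and $u=D^{-1}Hp$.

Under the standard rule, $Hu=Mp=\Lambda p$. Also $A=H^2/R$ and $\Lambda=\lambda_{\max}(D^{-1}H^2)=\lambda R$. Hence
$$Au=\lambda Du,\qquad u^\top Du=\lambda R,\qquad p=Hu/(\lambda R).\tag{14}$$
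Under the delayed rule, $MQ=\tau(HD^{-1})^2$. The matrix $HD^{-1}$ is diagonalizable with nonnegative eigenvalues, so $HD^{-1}z=\lambda z$. Also $p^\top Dp=\tau$. Hence
$$Au=\lambda Du,\qquad u^\top Du=\lambda^2\tau,\qquad p=u/\lambda.\tag{15}$$
Let $u_t=D_t^{-1}G_t$. By Lemma 4, (7), (9) and compactness, the relevant identities hold for $(u_t,p_t)$ up to $o(1)$ when $1/\rho\le t\le t_*$.

*Convergence of $D_t$.* The second-moment update gives
$$\log(D_{t+1})_{jj}-\log(D_t)_{jj}=\tfrac\nu2(u_{t,j}^2-1)+O(\nu^2).\tag{16}$$
With its first argument held fixed, $V$ therefore changes in one step by
$$\tfrac\nu2\big(u_t^\top D_tu_t-u_t^\top D^*u_t-\tau+R\big)+O(\nu^2).$$
Since $D^*\succeq A$, identities (14) and (15) bound this by $-\frac\nu2\Omega(\omega_t)+o(\nu)$, where
$$\Omega=\begin{cases}(\tau-R/\lambda)+R(\lambda-1)^2(\lambda+1)/\lambda&\text{(standard)},\\[2pt](\lambda\tau-R)+\tau(\lambda-1)^2(\lambda+1)&\text{(delayed)}.\end{cases}$$
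In both cases $\Omega$ is continuous and nonnegative. It vanishes only when $\lambda=1$ and $\tau=R$. This means $D=D^*$, by uniqueness of the dual optimum.

During $\lceil1/\nu\rceil$ steps, (5) shows that $\Pi(x_t)$ moves by $O(\gamma\rho/\nu+\gamma)=o(1)$. Holding the first argument of $V$ fixed over these steps thus costs $o(1)$ in total. The first $1/\rho$ steps contribute $O(\nu/\rho)=o(1)$. Consequently, for $t\le t'\le\min\{t+\lceil1/\nu\rceil,t_*\}$,
$$V(\omega_{t'})\le V(\omega_t)-\frac\nu2\sum_{i=t}^{t'-1}\Omega(\omega_i)+o(1).$$

Fix $\varepsilon\in(0,\frac12)$. If $V\ge\varepsilon$ throughout a block, compactness shows that $V$ drops by a positive constant over that block. Otherwise it ends the block below $\varepsilon+o(1)$. Within a block it rises by at most $o(1)$.

So $V$ never exceeds $V(\bar x,\bar D)+1$, and it stays below $2\varepsilon$ after a bounded number of blocks. Since $\nu t_1\to\infty$ and $\varepsilon$ is arbitrary, $D_t=D^*+o(1)$ for $t\ge t_1$. In particular, $\lambda=1+o(1)$ and $\tau=R+o(1)$.

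*Block averages.* Let $\bar X\succeq0$ be the average of $u_iu_i^\top$ over a block after $t_1$. Summing (16) gives $\bar X_{jj}=1+o(1)$. Identities (14) and (15) give $\langle A,\bar X\rangle=R+o(1)$. Thus every limit point $(x,X)$ of $(\Pi(x_t),\bar X)$ has $X$ optimal for $A(x)$.

The last identity in (14) gives $\bar\Sigma=H\bar XH/R^2+o(1)$ under the standard rule, where $R^2=\mathrm{SDP}(H^2)$. The last identity in (15) gives $\bar\Sigma=\bar X+o(1)$ under the delayed rule. In both cases every limit point of $(\Pi(x_t),\bar\Sigma)$ lies in the graph of $\mathcal C$. ∎
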